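\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\LL}{\mathcal{L}}

\begin{document}

\title{Exact thresholds for short phases in a multiphase regression with unknown error dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a linear regression with an unknown number of phases, fixed coefficients in a compact set, and stationary regressors independent of the errors. We construct a selection criterion that uses no knowledge of the distributions. For every error sequence and every sample size $n$, it overestimates the number of phases with probability at most $\alpha$.

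Suppose that the errors of each phase are stationary and jointly ergodic with the regressors, and that every nonzero linear combination of the regressors has positive entropy. No moment or mixing condition is imposed. The criterion then recovers the number of phases and their relevant variables, even when phases away from the ends of the sample have length of order $\log n$. The only further requirement concerns a run of short phases after which the coefficients return to their former value: its length, weighted by the mutual information rate between regressors and residuals, must exceed $(1+\epsilon)\log n$. Under a finite-entropy condition, the constant $1$ cannot be lowered by any method, even if the surrounding errors are geometrically mixing.

If the errors happen to be independent, with a common law in the long phases, and the regressors are bounded or i.i.d., the same criterion attains the threshold of the likelihood ratio test that knows all the distributions. We make no claim of computational efficiency.
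\end{abstract}

\section{Introduction}

Consider the regression model with $K+1$ phases
\begin{equation}\label{model}
Y_i=X_i^\top\phi_r+\varepsilon_i,\qquad l_{r-1}<i\le l_r,\quad r=1,\dots,K+1,
\end{equation}
where $0=l_0<l_1<\dots<l_{K+1}=n$ and $\phi_r\ne\phi_{r+1}$. The coefficients belong to a known compact box $\Gamma\subset\R^p$. Selecting the model means finding $K$ and the nonzero components of each $\phi_r$. An intercept is regarded as part of the error, so the errors need not be centred.

Ciuperca \cite{Ciu} treats this problem by adaptive LASSO quantile regression, in order to cover errors about whose moments nothing is known. Her errors are independent, and every phase has length at least $n^a$ with $a>1/2$. The number of phases is chosen by a criterion of Schwarz type, following \cite{Yao,Bai}, whose consistency requires a moment condition. This leaves a basic question. \emph{How short can a phase be, if the method is told nothing at all about the errors?}

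For independent errors, logarithmic lengths are known to be critical. Exact constants for a Gaussian signal are given in \cite{ADH}, distribution-free scans in \cite{ACTW}, and optimal rates for several change-points in \cite{VFLR}. Quantile segmentation without moments is studied in \cite{JBM}. For dependent errors, the available criteria rely on a quantitative bound on the dependence \cite{LM,DEV}. Without one, the number of distributional changes in a piecewise stationary ergodic series cannot be estimated consistently, even when all phases have length proportional to $n$ \cite{Rya,KR}.

A regression has more structure than a single series, because its regressors are independent of its errors. For independent regressors, this is used in \cite{ZDZW} to protect least squares inference against correlated errors. We use it to answer the question above for stationary ergodic regressors of unknown law.

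The simplest case describes the answer. Suppose that the coefficient moves from $\phi$ to $\phi+u$ for $\Delta$ observations and then returns to $\phi$. Let $I(u)$ be the mutual information rate between $(X_i)$ and $(X_i^\top u+\varepsilon_i)$ during that phase. The critical length is
\begin{equation}\label{critical}
\Delta=\frac{\log n}{I(u)} .
\end{equation}
More precisely, we construct one criterion and prove the following.
\begin{itemize}
\item For stationary regressors and any errors independent of them, it selects too many phases with probability at most $\alpha$ (Theorem \ref{valid}).
\item Under ergodicity and a positive entropy condition, it selects the whole model consistently above the threshold, for phases away from the ends of the sample (Theorem \ref{main}).
\item Below the threshold, under a finite-entropy condition, there is a geometrically mixing law for the surrounding errors under which no method can detect the phase (Theorem \ref{lower}).
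\item For independent errors with a common law in the long phases, and bounded or i.i.d.\ regressors, the same criterion reaches the exact threshold of an oracle that knows all the laws (Theorem \ref{indep}).
\end{itemize}
Moreover, $I(u)>0$ exactly when $(u^\top X_i)$ has positive Kolmogorov--Sinai entropy (Proposition \ref{positive}). To our knowledge, no earlier selection method is consistent for logarithmic phases without a restriction on the strength of the dependence.

Several ingredients are borrowed. Choosing the simplest model that passes a family of local tests is the principle of \cite{FMS}. Our local tests are shift tests, whose validity is due to Harris \cite{Har}; see also \cite{YS} and, for their use in testing independence of stationary processes, \cite{YZ}. Comparing an information with $\log n$ is familiar from universal decoding \cite{Ziv} and frame synchronization \cite{CTW}.

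The main difficulty is that the shifted copies of the regressors, which play the part of competing codewords, all come from one dependent trajectory. We overcome it by coding in both directions, regressors given residuals and residuals given shifted regressors (Lemma \ref{rank}). The argument rests on Barron's coding inequality \cite{Bar}. It can be viewed as a noisy version of the Ornstein--Weiss bound on recurrence times \cite{OW}.

We fix some notation. Logarithms are natural and $\lambda=\log n$. The letter $C$ stands for constants independent of $n$, and ``w.h.p.'' means with probability tending to one. We write $H$ for the entropy of a vector, $h$ for the entropy rate of a process, and $\KL$ for the Kullback--Leibler divergence. For a set $b$ of indices, $X_b=(X_i)_{i\in b}$, and $X_1^k=(X_1,\dots,X_k)$.

Section 2 studies the information rate in a model with a single phase. Section 3 introduces the shift ranks in the multiphase model. Section 4 contains the criterion and the main results, and Section 5 gives examples. The proofs are collected in Section 6.

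\section{Information rate for a regression model}

The following assumption is in force throughout.

\medskip\noindent
\textbf{(A1)} The process $X=(X_i)_{i\in\mathbb Z}$ is strictly stationary, and $(\varepsilon_1,\dots,\varepsilon_n)$ is independent of $X$.
\medskip

A \emph{quantizer} is a Borel map into a finite set, and it acts on sequences term by term. A \emph{grid quantizer} records the position of each coordinate among finitely many cut points. It is constant when there are no cut points. For jointly stationary finite-valued processes $A$ and $B$, put
\[
\iota(A,B)=h(A)+h(B)-h(A,B).
\]

Let $\xi$ be a stationary error process independent of $X$, such that $(X,\xi)$ is ergodic. If the coefficient is misspecified by $u$, the residuals are $W_i=X_i^\top u+\xi_i$. Their information rate, in the sense of \cite{Gray}, is
\begin{equation}\label{rate}
I_\xi(u)=\sup_{f,g}\iota\big(f(X),g(W)\big)\in[0,\infty],
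\end{equation}
where $f$ and $g$ range over all quantizers.

The quantity $\iota$ increases when the quantizers are refined. By Fano's inequality, it changes little when they are modified on sets of small probability. Hence the supremum may be restricted to grid quantizers whose cut points lie in any prescribed dense sets.

\subsection{Positivity and computation of the rate}

\begin{proposition}\label{positive}
We have $I_\xi(u)>0$ if and only if the process $(u^\top X_i)$ has positive Kolmogorov--Sinai entropy.
\end{proposition}

We call $(X,\xi)$ \emph{regular} in either of two cases:
\begin{itemize}
\item $X_0$ and $\xi_0$ take finitely many values;
\item $\E\log(1+\|X_0\|+|\xi_0|)<\infty$, and the differential entropy rate of $\xi$ is greater than $-\infty$.
\end{itemize}
Entropies of $\xi$ and $W$ are understood as Shannon entropies in the first case and as differential entropies in the second. Regularity is needed only for the next formula and for Theorem \ref{lower}.

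\begin{proposition}\label{formula}
If $(X,\xi)$ is regular, then $I_\xi(u)=h(X^\top u+\xi)-h(\xi)<\infty$.
\end{proposition}

\subsection{Behavior of consecutive stretches}

The next lemma takes the place of a mixing condition. On the exponential scale, consecutive stretches of a finite-valued ergodic process behave as if they were independent of each other and of the past.

\begin{lemma}\label{smb}
Let $V$ be a finite-valued stationary ergodic process, and let $V^1,\dots,V^J$ be term-by-term functions of $V$. Let $C_1,\dots,C_J$ be consecutive deterministic intervals of lengths $m_j\to\infty$, and put $Z=(V^1_{C_1},\dots,V^J_{C_J})$. Let $\mathcal G$ be contained either in the $\sigma$-field generated by $V$ to the left of $C_1$, or in that generated by $V$ to the right of $C_J$. Then the conditional probability mass function of $Z$ satisfies
\[
-\log p(Z\mid\mathcal G)=\sum_jm_jh(V^j)+o_\PP\Big(\sum_jm_j\Big).
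\]
\end{lemma}

\section{Shift ranks for the multiphase model}

In asymptotic statements, $p$, $K$, the coefficients and the laws of the processes are fixed, and only the change-points depend on $n$. Put $n_r=l_r-l_{r-1}$.

\medskip\noindent
\textbf{(A2)} In phase $r$ we have $\varepsilon_i=\xi^r_i$. The family $(\xi^1,\dots,\xi^{K+1})$ is independent of $X$, and $(X,\xi^1,\dots,\xi^{K+1})$ is stationary and ergodic.

\medskip\noindent
\textbf{(A3)} For every $r$, $n_r/\log n\to a_r\in(0,\infty]$. Moreover, $\liminf\min(n_1,n_{K+1})/n>0$.

\medskip\noindent
\textbf{(A4)} For every $u\neq0$, the process $(u^\top X_i)$ has positive entropy.
\medskip

The processes $\xi^r$ may coincide or differ. Joint ergodicity holds when $X$ is ergodic and the family of errors is weakly mixing, or conversely. Assumption (A4) holds when no combination $u^\top X_0$ with $u\ne0$ is constant and $X$ is strongly mixing, or is a stationary function of an i.i.d.\ sequence \cite{RS,Gla}. Long memory is thus allowed in both the regressors and the errors.

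A phase is \emph{short} if $a_r<\infty$ and \emph{long} otherwise. We write $I_r=I_{\xi^r}$.

A candidate model is a \emph{path} $\theta=(\theta_1,\dots,\theta_n)\in\Gamma^n$. Its change-points are the indices $i$ with $\theta_i\ne\theta_{i+1}$, and their number is $K(\theta)$. They divide the sample into the \emph{segments} of $\theta$. Its residuals are $W_i=Y_i-X_i^\top\theta_i$.

We test a path by asking whether its residuals are described better by the simultaneous regressors than by regressors taken from other times. A \emph{template} consists of:
\begin{itemize}
\item positive integers $d,J,k$;
\item grid quantizers $f$ on $\R^p$ and $g_1,\dots,g_J$ on $\R$, with rational cut points;
\item for each $j$, a conditional probability mass function $q_j(w\mid x)$ with positive rational values, where $w$ and $x$ are words of length $k$ in the alphabets of $g_j$ and $f$;
\item for each $j$, a rational-valued function $\sigma_j(w)$, and a rational number $\kappa$.
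\end{itemize}
There are countably many templates. We number them $\nu=1,2,\dots$, once and for all.

For a given template, put $m=\lfloor\lambda/d\rfloor$ and $N=\lfloor n/d\rfloor$. The template is ignored if $m<k$. A \emph{position} is a multiple $t$ of $m$ with $N\le t\le n-N-Jm$. Its \emph{window} is the union of the cells $C_j=(t+(j-1)m,\,t+jm]$, $j=1,\dots,J$. Define
\[
T_t(s)=\frac1k\sum_{j=1}^J\sum_{b\subset C_j}\log q_j\big(g_j(W_b)\mid f(X_{b+s})\big),
\qquad
S_t=\frac1k\sum_{j=1}^J\sum_{b\subset C_j}\sigma_j\big(g_j(W_b)\big),
\]
where $b$ runs over the intervals of length $k$. The \emph{shift rank} is
\[
\pi_t(\theta)=\frac{\#\{s:\ |s|\le N,\ T_t(s)\ge T_t(0)\}}{N+1}.
\]
The score $S_t$ depends on the residuals only. It will decide which windows are tested.

The following lemma is the key step. It shows that the shift rank decreases at the full information rate, until it reaches its smallest possible order $1/n$.

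\begin{lemma}\label{rank}
Assume (A1) and (A2). Fix phases $r_1,\dots,r_J$ and vectors $u_1,\dots,u_J$, and put $W^j=X^\top u_j+\xi^{r_j}$. Let $f$ be a grid quantizer with rational cut points, and let $g_j^0$ be grid quantizers whose cut points are not atoms of $W^j_0$. Put
\[
\iota=\sum_{j=1}^J\iota\big(f(X),g_j^0(W^j)\big).
\]
For every $\epsilon>0$ and every sufficiently large $k$, there are $q_1,\dots,q_J$ and $\rho>0$ with the following property.

Take any template with these $J,k,f,q_j$, in which $g_j$ is obtained from $g_j^0$ by moving each cut point by at most $\rho$. Take any deterministic sequence of positions $t$ such that $C_j$ lies in phase $r_j$ whenever $g^0_j$ is not constant. Then, w.h.p.,
\begin{equation}\label{rankbound}
\pi_t(\theta)\le \frac{2kd}{n}+e^{-(\iota-\epsilon)m}
\end{equation}
simultaneously for all paths that satisfy $\|\phi_{r_j}-\theta_i-u_j\|\le\rho$ on each of these cells.
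\end{lemma}

\section{Selection criterion of the number of phases}

For a path $\theta$ and a template $\nu$, we form $2K(\theta)+1$ lists of positions:
\begin{itemize}
\item for each change-point of $\theta$, the positions within distance $d\lambda$ of it;
\item for each segment of $\theta$, the positions whose window lies in that segment and for which $S_t\ge\kappa m$.
\end{itemize}
The path is \emph{rejected} at level $\alpha$ if, for some template $\nu$, one of its lists $\LL$ and some $t\in\LL$,
\begin{equation}\label{criterion}
|\LL|\,\pi_t(\theta)\le\frac{\alpha\,2^{-\nu}}{2K(\theta)+1}.
\end{equation}
Otherwise it is \emph{accepted}. Since $\pi_t\ge1/(n+1)$, only finitely many templates matter for a given $n$.

Among the accepted paths we keep those with the fewest change-points. Among these, we choose one that minimizes the total number of nonzero coefficients over its segments, breaking ties measurably. This defines $\hat K$, $\hat l_r$ and $\hat\phi_r$. If no path is accepted, we return a fixed constant path. Let $\mathcal A_r$ and $\hat{\mathcal A}_r$ be the supports of $\phi_r$ and $\hat\phi_r$.

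\begin{theorem}\label{valid}
Under (A1) alone, for every $n$ and every model \eqref{model}, the true path is accepted with probability at least $1-\alpha$. In particular, $\PP[\hat K>K]\le\alpha$.
\end{theorem}

\subsection{The exact threshold}

An \emph{episode} $E$ is a maximal run of consecutive short phases whose two long neighbours have the same coefficient $\phi_E$. Its information is
\[
\mathcal I(E)=\sum_{r\in E}a_r\,I_r(\phi_r-\phi_E).
\]

\begin{theorem}\label{main}
Assume (A1)--(A4), and let $\alpha=\alpha_n\to0$ with $\alpha_n\log n\to\infty$. If $\mathcal I(E)>1$ for every episode $E$, then
\[
\PP\big[\hat K=K\text{ and }\hat{\mathcal A}_r=\mathcal A_r\text{ for all }r\big]\longrightarrow1 .
\]
Moreover, $\hat l_r-l_r=o_\PP(\log n)$ and $\hat\phi_r\to\phi_r$ in probability, for every $r$.
\end{theorem}

Short phases that lie between two long phases with different coefficients are subject to no threshold: any $a_r>0$ is enough. The change between the long phases shows where to look. Likewise, an episode pays for its unknown position only once, however many phases it contains.

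\begin{remark}
When $K\ge1$, the proof of Theorem \ref{main} uses the representation $\varepsilon_i=\xi_i^r$ only within $O(\log n)$ of the change-points. Elsewhere, the errors may be any sequence satisfying (A1).
\end{remark}

For the converse it suffices to consider one episode. Let $K\ge2$, let $E=\{2,\dots,K\}$ with $n_r\sim a_r\log n$, and let $\phi_1=\phi_{K+1}=\phi_E$ and $\xi^1=\xi^{K+1}$. Denote by $\PP_l$ the law of the data when $l_1=l$. Denote by $\PP_0$ the law with a single phase, coefficient $\phi_E$ and errors $\xi^1$. We call the episode \emph{undetectable} if every sequence of estimators $\tilde K$ satisfies
\[
\PP_0[\tilde K=0]+\min_{n/3\le l\le2n/3}\PP_l[\tilde K\ne0]\le1+o(1).
\]
Here the estimators may depend on all the laws, coefficients and lengths $n_2,\dots,n_K$.

\begin{theorem}\label{lower}
Suppose that $(X,\xi^2,\dots,\xi^K)$ is stationary and ergodic, that $X$ and the distinct processes among $\xi^2,\dots,\xi^K$ are mutually independent, and that each $(X,\xi^r)$ is regular. If $\mathcal I(E)<1$, then there is a stationary, geometrically $\beta$-mixing process $\xi^1$, independent of all these processes and not depending on $n$, for which the episode is undetectable.
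\end{theorem}

The resulting model satisfies (A1)--(A3). Thus $\mathcal I(E)>1$ is, apart from the case of equality, the weakest sufficient condition that places no restriction on the stationary errors around the episode.

The theorem also shows that (A4) cannot be dropped. If $(u^\top X_i)$ has zero entropy, a regular phase with jump $u$ and length $a\log n$ has $\mathcal I(E)=0$, however large $a$ is.

\subsection{Independent errors}

Independent errors seldom imitate an episode. The lists in \eqref{criterion} are then short, and the criterion gains power automatically. Suppose that the errors are independent, with law $F_0$ in all long phases and law $F_r$ in each short phase $r$. Put
\[
D_r(u)=\E\,\KL\big(F_r(\cdot-X_0^\top u)\,\big\|\,F_0\big),
\qquad
\mathcal D(E)=\sum_{r\in E}a_rD_r(\phi_r-\phi_E).
\]

\begin{theorem}\label{indep}
Suppose that the errors have this form, that (A1) holds and that $X$ is ergodic.

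(i) Assume (A3) and (A4), and suppose that the $X_i$ are bounded or i.i.d. If $\mathcal D(E)>1$ for every episode, then all the conclusions of Theorem \ref{main} hold, for the same estimator.

(ii) In the model with one episode, if $\mathcal D(E)<1$, then the episode is undetectable.
\end{theorem}

In this setting, the guarantee of Theorem \ref{valid} against arbitrary errors therefore costs nothing at first order.

\begin{remark}
Our results concern selection, for fixed jumps. We prove no limit distribution for the coefficients, and the criterion requires a search over paths. Changes that affect only the law of the errors, such as a change in their quantile, are not counted as phases. The result of \cite{Rya} shows that changes of law cannot in general be counted under ergodicity alone.
\end{remark}

\section{Examples}

We consider an episode made of one phase, with jump $u$.

\subsection{Dependent errors}

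Suppose that $X$ and $\xi$ are Gaussian processes with spectral densities. Let $\varphi_u$ and $\varphi$ be those of $u^\top X$ and $\xi$, with $\int\log\varphi>-\infty$. Proposition \ref{formula} and the Kolmogorov--Szeg\H{o} formula give
\[
I_\xi(u)=\frac1{4\pi}\int_{-\pi}^{\pi}\log\Big(1+\frac{\varphi_u(\omega)}{\varphi(\omega)}\Big)\,d\omega .
\]
Both densities may have poles, at unknown frequencies.

If instead $X$ is finite-valued and the phase is noiseless, the critical length \eqref{critical} is $\log n/h(u^\top X)$. This is the length at which a stretch of $u^\top X$ ceases to recur in the sample \cite{OW}.

\subsection{Independent errors}

Take $F_r=F_0$ in one of the three families simulated in \cite{Ciu}. Direct calculation gives:
\begin{center}
\begin{tabular}{ll}
\hline
Error law & $D_r(u)$\\ \hline
Standard Gaussian & $\E(X_0^\top u)^2/2$\\
Standard Cauchy & $\E\log\big(1+(X_0^\top u)^2/4\big)$\\
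Exponential, with $\PP[X_0^\top u<0]>0$ & $\infty$\\ \hline
\end{tabular}
\end{center}

For instance, let the errors in the phase be standard Gaussian, and let the regressors be i.i.d.\ centred Gaussian with $\E(X_0^\top u)^2=v^2$. The critical length is $2\log n/v^2$ if the surrounding errors are also i.i.d.\ standard Gaussian. It is $2\log n/\log(1+v^2)$ if the surrounding errors are least favourable. The criterion attains both, without being told which case holds.

\section{Proofs}

We first recall the shift inequality.

\begin{lemma}[\cite{Har}, Theorem 2]\label{harris}
If $(T(s))_{s\in\mathbb Z}$ is a stationary real sequence, then for every $x\ge0$,
\[
\PP\big[\#\{s:|s|\le N,\ T(s)\ge T(0)\}\le x(N+1)\big]\le x .
\]
\end{lemma}

Both lower bounds use the standard truncated second moment argument, in the following form.

\begin{lemma}\label{plant}
Let $dQ_l=\Lambda_l\,dQ_0$ for $l$ in a finite set $\mathcal S$, where all these objects depend on $n$. Suppose that under $Q_0$, conditionally on $X$, the $\Lambda_l$ are independent with mean one. If $\max_lQ_l[\Lambda_l>x_n]\to0$ for some $x_n=o(|\mathcal S|)$, then the total variation distance between $Q_0$ and $|\mathcal S|^{-1}\sum_lQ_l$ tends to zero.
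\end{lemma}

\subsection{Proposition and Theorem proofs}

\begin{proof}[Proof of Proposition \ref{positive}]
Put $V=u^\top X$ and $W=V+\xi$.

Suppose that $V$ has zero entropy. If $A$, $V'$ and $\xi'$ are quantizations of $X$, $V$ and $\xi$, then $\iota(A,(V',\xi'))\le\iota(A,\xi')+h(V')=0$. Every quantization of $W_0$ is approximated in probability by functions of such pairs $(V'_0,\xi'_0)$. Hence $I_\xi(u)=0$.

For the converse we use an argument of the type of Berg \cite{Berg}. Let $\Pi$ be the Pinsker $\sigma$-field of $(X,\xi)$, that is, its largest factor of zero entropy. It is a classical consequence of the Rokhlin--Sinai theory \cite{RS,Gla} that, for every finite-valued factor $A$,
\begin{equation}\label{pinsker}
h\big((A_{qi})_{i\in\mathbb Z}\big)\longrightarrow H(A_0\mid\Pi)\qquad\text{as }q\to\infty .
\end{equation}
If $\iota(A,B)=0$, then the subsampled processes also have zero information rate, by data processing. Applying \eqref{pinsker} to $A$, $B$ and $(A,B)$ shows that $A_0$ and $B_0$ are conditionally independent given $\Pi$.

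Now let $I_\xi(u)=0$. The preceding remark applies to all quantizations of $V$ and $W$, and also to those of $V$ and $\xi$. So, under almost every conditional law given $\Pi$, the variable $V_0$ is independent of $\xi_0$ and also independent of $V_0+\xi_0$. The law of $v+\xi_0$ is then the same for almost all values $v$ of $V_0$. No probability on $\R$ is invariant under a nonzero translation, so $V_0$ is conditionally constant. Thus $V_0$ is $\Pi$-measurable, and $V$ has zero entropy.
\end{proof}

\begin{proof}[Proof of Proposition \ref{formula}]
Let $W=X^\top u+\xi$. In the continuous case, the logarithmic moment bounds the entropies from above, while $H(W_1^k)\ge H(\xi_1^k)\ge kh(\xi)$. So all the entropies below are finite. The mutual information between $X_1^k$ and $W_1^k$ is $H(W_1^k)-H(\xi_1^k)$. By data processing, $I_\xi(u)\le h(W)-h(\xi)$.

For the reverse inequality, let $A=f(X)$ and $B=g(W)$. The difference $mH(B_1^k)-H(B_1^{mk})$ is the divergence between the joint law of $m$ consecutive blocks and the product of their laws. By data processing, it is at most $mH(W_1^k)-H(W_1^{mk})$. Also, $H(B_1^{mk}\mid A_1^{mk})\le mH(B_1^k\mid A_1^k)$. Dividing by $mk$ and letting $m\to\infty$, we get
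\[
\iota(A,B)\ge\frac{H(B_1^k)-H(B_1^k\mid A_1^k)}k-\frac{H(W_1^k)}k+h(W).
\]
As $f$ and $g$ are refined, the first numerator tends to $H(W_1^k)-H(\xi_1^k)$. Hence $I_\xi(u)\ge h(W)-H(\xi_1^k)/k$. Let $k\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{valid}]
For the true path the residuals are the errors. Condition on them. All the lists become deterministic, and by (A1) each sequence $(T_t(s))_{s\in\mathbb Z}$ is stationary. By Lemma \ref{harris}, a given list causes rejection with probability at most $\alpha2^{-\nu}/(2K+1)$. Sum over the $2K+1$ lists and over $\nu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Theorem \ref{valid}, the true path is accepted w.h.p. So we only consider paths with at most $K$ change-points. Since $\alpha_n\lambda\to\infty$, such a path is rejected for large $n$ as soon as one of finitely many fixed templates gives
\begin{equation}\label{goal}
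|\LL|\,\pi_t(\theta)\le C/\lambda .
\end{equation}

Choose $\delta\in(0,1/4)$ such that all change-points lie in $[2\delta n,(1-2\delta)n]$ for large $n$. A \emph{test interval} is a deterministic interval contained in $[\delta n,(1-\delta)n]$ and in a single phase. All the templates in this proof have $d>1/\delta$, $\sigma_j=0$ and $\kappa=0$. The list of a segment then contains every position whose window lies in that segment.

\medskip\noindent
\textbf{Step I.} \emph{Let $c,L',\rho>0$, and let $G$ be a test interval of length $\lceil c\lambda\rceil$ in phase $r$. Then w.h.p.\ we reject every path which is constant on $G$, with a value at distance at least $\rho$ from $\phi_r$, and which has a change-point within $L'\lambda$ of $G$.}

Fix $u$ in the compact set $U=\{\phi_r-\phi:\ \phi\in\Gamma,\ \|\phi_r-\phi\|\ge\rho\}$. By (A4) and Proposition \ref{positive}, we can apply Lemma \ref{rank} with $J=1$, $u_1=u$ and $0<\epsilon<\iota$. Take $d>\max(2/c,\,L'+c+1)$. Then $G$ contains the window of a deterministic position $t$, and $t$ belongs to the list of the nearby change-point of the path. This list has bounded size, and the right side of \eqref{rankbound} is bounded by a negative power of $n$.

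So \eqref{goal} holds for all the paths considered for which $\phi_r-\theta_i$ lies in a neighbourhood of $u$ on $G$. Finitely many such neighbourhoods cover $U$.

\medskip\noindent
\textbf{Step II.} \emph{For every $\rho>0$ there is $L\ge1$ with the following property. If $G$ is a test interval of length $\lceil L\lambda\rceil$ in phase $r$, then w.h.p.\ we reject every path which is constant on $G$ with a value at distance at least $\rho$ from $\phi_r$.}

Fix $d$ and $u\in U$. Apply Lemma \ref{rank} with $J$ identical cells, where $J$ is so large that $\iota-\epsilon>d$. A list has at most $n/m$ elements, and $e^{-dm}\le e^d/n$. Therefore
\begin{equation}\label{scan}
|\LL|\,\pi_t(\theta)\le\frac nm\Big(\frac{2kd}n+e^{-(\iota-\epsilon)m}\Big)\le\frac{2kd+e^d}{m},
\end{equation}
which is \eqref{goal}. Cover $U$ by finitely many neighbourhoods, for each $r$. Then take $L$ larger than all the ratios $(J+1)/d$ that occur, so that $G$ contains a window of each template.

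\medskip\noindent
\textbf{Step III.} \emph{For every episode $E$ there is $\rho_E>0$ such that w.h.p.\ we reject every path which is constant on the $\lambda$-neighbourhood of $E$, with a value within $\rho_E$ of $\phi_E$.}

Put $u_r=\phi_r-\phi_E$. Since $\mathcal I(E)>1$, there are quantizers $f$ and $g^0_r$, of the kind required in Lemma \ref{rank}, such that
\[
\sum_{r\in E}a_r\iota_r>1,\qquad\text{where }\iota_r=\iota\big(f(X),g_r^0(X^\top u_r+\xi^r)\big).
\]
Let $d$ be large and put $J=\lceil d\sum_{r\in E}a_r\rceil$. Let $t$ be the last multiple of $m$ not exceeding the first change-point of $E$. For large $n$, the window lies in the $\lambda$-neighbourhood of $E$. Each phase $r\in E$ contains at least $da_r-3$ cells whose indices do not depend on $n$.

Use $u_r$ and $g_r^0$ on these cells, and a constant quantizer on the others. Then $\iota\ge\sum_r(da_r-3)\iota_r>d$ if $d$ is large enough. Lemma \ref{rank} with $\epsilon<\iota-d$ gives \eqref{scan} again.

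\medskip\noindent
\textbf{Step IV.} \emph{Conclusion.}

Take $\rho>0$ smaller than every $\rho_E$, than half the distance between any two distinct true coefficient vectors, and than the modulus of every nonzero true coefficient. Take $L$ from Step II. Finally, take $c>0$ with $2(K+1)c<\min_ra_r$. We apply Steps I and II to finitely many test intervals only, so all their conclusions hold together w.h.p. Let $\theta$ be an accepted path with $K(\theta)\le K$, and suppose first that $K\ge1$.

Group the true change-points into clusters, two consecutive ones being in the same cluster when a short phase separates them. On each side of a cluster, place $K+1$ consecutive test intervals of length $\lceil L\lambda\rceil$ in the adjacent long phase.

We claim that $\theta$ has a change-point in the stretch formed by the cluster and these intervals. Otherwise $\theta$ is constant there, and by Step II its value is within $\rho$ of both adjacent coefficients. These coefficients are then equal, so the cluster delimits an episode. Step III rejects $\theta$, a contradiction.

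Consequently, $\theta$ has a change-point within $C\lambda$ of every $l_r$, and Step I can be applied there. Place $K+1$ consecutive test intervals of length $\lceil c\lambda\rceil$ on each side of $l_r$. On each side, $\theta$ is constant on at least one of them. By Step I, its value is within $\rho$ of $\phi_r$ on the left interval and within $\rho$ of $\phi_{r+1}$ on the right one. So $\theta$ changes within $(K+1)\lceil c\lambda\rceil$ of $l_r$.

These $K$ neighbourhoods are disjoint. Hence $K(\theta)=K$, each neighbourhood contains exactly one change-point of $\theta$, and the $r$th value of $\theta$ is within $\rho$ of $\phi_r$. If $K=0$, this last statement follows from Step II, with one test interval in the middle of the sample.

By the choice of $\rho$, the support of the $r$th value of $\theta$ contains $\mathcal A_r$. The true path is accepted, so an accepted path with $K$ change-points and the fewest nonzero coefficients has exactly the supports $\mathcal A_r$. Since $\rho$ and $c$ can be arbitrarily small, the theorem follows.
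\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Put $u_r=\phi_r-\phi_E$. For a vector $\mathbf m=(m_2,\dots,m_K)$ of positive integers with sum $|\mathbf m|$, divide $\{1,\dots,|\mathbf m|\}$ into consecutive intervals of these lengths. Let $W^{\mathbf m}$ be the vector equal to $X_i^\top u_r+\xi_i^r$ on the interval with index $r$, and let $\mu_{\mathbf m}$ be its law.

Put $\mathbf n=(n_2,\dots,n_K)$ and $M=|\mathbf n|$. Let $\ell_n$ be the logarithm of the density of the law of $(X_1^M,W^{\mathbf n})$ with respect to the product of its two marginals, evaluated at $(X_1^M,W^{\mathbf n})$.

\medskip\noindent
\textbf{Step I.} \emph{We have $\ell_n/\lambda\to\mathcal I(E)$ in probability.}

The mean of $\ell_n$ is $H(W^{\mathbf n})$ minus the entropy of the error vector. The latter is at least $\sum_rn_rh(\xi^r)$, by the chain rule and the independence of the distinct error processes. By subadditivity of entropy and Proposition \ref{formula},
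\[
\E\ell_n\le(\mathcal I(E)+o(1))\lambda .
\]
In particular, the density exists.

Quantize the regressors by $f$ and the $r$th part of $W^{\mathbf n}$ by $g_r$, and let $\ell_n'$ be the corresponding log-density. Apply Lemma \ref{smb}, with trivial $\mathcal G$, to the quantized pair and to its two components. This gives
\[
\ell'_n/\lambda\longrightarrow\sum_ra_r\,\iota\big(f(X),g_r(X^\top u_r+\xi^r)\big)
\]
in probability. The limit can be made arbitrarily close to $\mathcal I(E)$.

A change of measure gives $\E e^{\ell'_n-\ell_n}\le1$ and $\E e^{-\ell_n}\le1$. The first bound shows that $(\ell_n/\lambda-\mathcal I(E))^-\to0$ in probability, and the second shows that this holds in $L^1$. With the bound on $\E\ell_n$, we obtain $\E|\ell_n/\lambda-\mathcal I(E)|\to0$.

\medskip\noindent
\textbf{Step II.} \emph{Construction of the errors.}

Choose $\gamma>0$ with $\mathcal I(E)+\gamma\sum_{r\in E}a_r<1$. For all $l\in\mathbb Z$ and all $\mathbf m$, draw independent marks $R_{l,\mathbf m}$, independently of everything else. With probability $e^{-\gamma|\mathbf m|}$ the mark is a vector with law $\mu_{\mathbf m}$, laid on $(l,l+|\mathbf m|]$. Otherwise it is empty.

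Almost surely, each site is covered by finitely many nonempty marks. Let $\xi^1_i$ be the value at $i$ of the longest of them, with ties broken by the lexicographic order of $(l,\mathbf m)$. Put $\xi_i^1=0$ if there is none. This process is stationary.

The probability that a nonempty mark covers both $0$ and $j>0$ is at most $\sum_{m>j}m^{K}e^{-\gamma m}$. If we delete all marks whose interval contains both sites, the past up to $0$ and the future from $j$ become independent. So $\xi^1$ is geometrically $\beta$-mixing.

\medskip\noindent
\textbf{Step III.} \emph{Comparison of the laws.}

Let $Q_0$ be the joint law of $X$ and the marks. For $n/3\le l\le2n/3$, define $Q_l$ by replacing $R_{l,\mathbf n}$ with the vector $(X_i^\top u_r+\xi_i^r)$ of an actual episode starting after $l$. The density $\Lambda_l=dQ_l/dQ_0$ depends only on $X$ and $R_{l,\mathbf n}$. Under $Q_0$, these densities are therefore conditionally independent given $X$, with mean one.

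Under $Q_l$, the variable $\log\Lambda_l$ has the law of $\gamma M+\ell_n$. By Step I and the choice of $\gamma$, Lemma \ref{plant} applies with $x_n=n^{1-\epsilon}$, for some $\epsilon>0$.

Now form $Y_i=X_i^\top\phi_E+\xi_i^1$ from the marks. Under $Q_0$, the data have law $\PP_0$. Under $Q_l$, they coincide with data of law $\PP_l$ unless another nonempty mark of length at least $M$ meets $(l,l+M]$. This has probability at most $\sum_{m\ge M}2m^{K}e^{-\gamma m}\to0$. So the average of the $\PP_l$ is within $o(1)$ of $\PP_0$ in total variation, and the episode is undetectable.
\end{proof}

\begin{proof}[Proof of Theorem \ref{indep}]
We may take the $\xi^r$ to be independent i.i.d.\ sequences, so (A2) holds.

\medskip\noindent
(i) We only need to replace Step III in the proof of Theorem \ref{main}.

Consider a path to which that step is applied in Step IV, and its segment containing $E$. The value of this segment is within $\rho$ of $\phi_E$. The segment cannot extend $\lceil L\lambda\rceil$ sites into a long phase with a coefficient other than $\phi_E$. Indeed, it would then contain the test interval at the near end of that phase, and Step II would reject the path.

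We may therefore assume that all but a bounded number of the windows in this segment lie in long phases with coefficient $\phi_E$. Call the latter windows \emph{ordinary}. The radius $\rho_E$ found below does not depend on that bounded number.

\emph{Choice of the template.} Let $A=f(X)$ and $B^r=g_r^0(X^\top u_r+\xi^r)$. Let $p_r$ be the image of $F_0$ under $g_r^0$, and put
\[
e_r=-\E\log p_r(B_0^r)-H(B_0^r\mid A_0)\in[0,\infty].
\]
This is the divergence of the law of $(A_0,B_0^r)$ from the product of the law of $A_0$ and $p_r$. It increases to $D_r(u_r)$ as the grids are refined. So we can choose the quantizers such that $\sum_ra_re_r>1$. By Proposition \ref{positive}, we can also ensure that $\iota(A,B^r)>0$ for the first phase of $E$. We take cut points that are atoms neither of $X_0^\top u_r+\xi_0^r$ nor of $F_0$.

Choose a large $d$, and $J$, $t$ and the cells as in Step III. Index the preceding quantities by the cells $j$, with $e_j=0$ on cells with a constant quantizer. Then $\iota>0$ and $\sum_je_j>d$. Fix $\epsilon\in(0,\iota/2)$ with $\sum_je_j>d+5\epsilon$.

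Let $v_{j,k}$ be $k^{-1}$ times the divergence of the law of $(B^j_1,\dots,B^j_k)$ from $p_j^{\otimes k}$. As $k\to\infty$, it tends to $-\E\log p_j(B_0^j)-h(B^j)$. Also, $\iota(A,B^j)\ge h(B^j)-H(B_0^j\mid A_0)$. Hence, for large $k$,
\[
\iota+\sum_jv_{j,k}>d+5\epsilon .
\]
Fix such a $k$, together with the kernels $q_j$ of Lemma \ref{rank}. Choose a rational $\kappa$ with $d+3\epsilon<\kappa+\iota<d+4\epsilon$. By the variational formula for the divergence, there are rational-valued $\sigma_j$ with
\begin{equation}\label{sigma}
\sum_wp_j^{\otimes k}(w)e^{\sigma_j(w)}\le1,
\qquad
\frac1k\sum_j\E\,\sigma_j(B_1^j,\dots,B_k^j)>\kappa+\epsilon .
\end{equation}
We take $\rho_E$ small and use rational cut points within $\rho_E$ of the original ones.

\emph{The episode is listed.} By the ergodic theorem and \eqref{sigma}, the score computed from the symbols $B^j$ exceeds $(\kappa+\epsilon)m$ w.h.p. As in the last part of the proof of Lemma \ref{rank}, passing to the residuals of the path changes it by at most $\epsilon m$ w.h.p., uniformly over the paths considered. So $S_t\ge\kappa m$, and $t$ belongs to the list $\LL$ of the segment.

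\emph{The list is short.} For an ordinary window at position $t'$, let $S^0_{t'}$ be the score computed from the symbols $g_j^0(\varepsilon_i)$. Group the blocks $b$ according to their starting point modulo $k$. The blocks in one group are disjoint, so Jensen's inequality and \eqref{sigma} give $\E\exp(S^0_{t'})\le1$. By Markov's inequality, w.h.p.\ at most $ne^{-(\kappa-2\epsilon)m}$ ordinary windows have $S_{t'}^0\ge(\kappa-\epsilon)m$.

On such a window, the symbol of the residual can differ from $g_j^0(\varepsilon_i)$ only if $\varepsilon_i$ is within $\rho_E(1+\|X_i\|)$ of a cut point. For bounded or i.i.d.\ regressors, these events are contained in independent events whose common probability $\eta$ tends to $0$ with $\rho_E$. For any $c'>0$, the probability that a window contains more than $c'm$ of them is at most $2^{Jm}\eta^{c'm}$. This is $O(n^{-2})$ when $\rho_E$ is small enough.

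One symbol changes the score by at most $2\max_{j,w}|\sigma_j(w)|$. So w.h.p.\ $S_{t'}\le S_{t'}^0+\epsilon m$ for all ordinary windows and all the paths considered. It follows that $|\LL|\le C+ne^{-(\kappa-2\epsilon)m}$.

Combining this with $|\LL|\le n/m$ and \eqref{rankbound}, we get
\[
|\LL|\,\pi_t(\theta)\le\frac{2kd}m+Ce^{-(\iota-\epsilon)m}+ne^{-(\kappa+\iota-3\epsilon)m}.
\]
The last two terms are bounded by negative powers of $n$. So \eqref{goal} holds, and the path is rejected.

\medskip\noindent
(ii) Let $\mathcal S\subset[n/3,2n/3]$ be a set of order $n/\lambda$ starting points for which the episodes do not overlap. Since $\mathcal D(E)<\infty$, the densities $\Lambda_l=d\PP_l/d\PP_0$ exist. Under $\PP_0$ they are conditionally independent given $X$, with mean one. Under $\PP_l$, the ergodic theorem gives $\lambda^{-1}\log\Lambda_l\to\mathcal D(E)<1$ in probability, and the law of $\Lambda_l$ does not depend on $l$. Lemma \ref{plant} completes the proof.
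\end{proof}

\subsection{Lemma proofs}

\begin{proof}[Proof of Lemma \ref{smb}]
By time reversal, we may suppose that $\mathcal G$ lies to the left. Let $Z^j=V^j_{C_j}$, let $p_j$ be its mass function, and put
\[
\ell=\log p(Z\mid\mathcal G)-\sum_j\log p_j(Z^j).
\]
By the chain rule, $\E\ell$ is the sum over $j$ of the mutual information between $Z^j$ and $(\mathcal G,Z^1,\dots,Z^{j-1})$. The $j$th term is at most the mutual information between $V_{C_j}$ and the whole past of $V$. This equals $H(V_1^{m_j})-m_jh(V)=o(m_j)$.

Since $\E e^{-\ell}\le1$, we have $\E\ell^-\le1$, and hence $\E|\ell|=o(\sum_jm_j)$. Finally, the Shannon--McMillan theorem gives $-\log p_j(Z^j)=m_jh(V^j)+o_\PP(m_j)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{rank}]
Put $A=f(X)$, $B^j=g_j^0(W^j)$, $\bar h=\sum_jh(A,B^j)$ and $\eta=\epsilon/4$.

\emph{Two codes.} Choose $q_j$ with positive rational values such that, for a block $b$ of length $k$,
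\[
-\E\log q_j(B_b^j\mid A_b)\le H(B_b^j\mid A_b)+1 .
\]
Let $q_j'(x\mid w)$ be the conditional law of $A_b$ given $B_b^j$. Define
\[
T^0(s)=\frac1k\sum_j\sum_{b\subset C_j}\log q_j(B_b^j\mid A_{b+s}),
\qquad
T'=\frac1k\sum_j\sum_{b\subset C_j}\log q_j'(A_b\mid B_b^j).
\]
As $k\to\infty$,
\[
\frac1k\sum_j\big[H(B_b^j\mid A_b)+H(A_b\mid B_b^j)\big]\longrightarrow\bar h-\iota .
\]
So, for every large $k$, the ergodic theorem gives w.h.p.
\begin{equation}\label{typ1}
T^0(0)+T'\ge-(\bar h-\iota+\eta)m .
\end{equation}

Let $Z$ collect the pairs $(A_i,B^j_i)$ for $i\in C_j$ and $j\le J$. Let $\mathcal G_-$ and $\mathcal G_+$ be generated by $A$ to the left and to the right of the window. By Lemma \ref{smb}, w.h.p.
\begin{equation}\label{typ2}
p(Z\mid\mathcal G_-)\le e^{-(\bar h-\eta)m}
\qquad\text{and}\qquad
p(Z\mid\mathcal G_+)\le e^{-(\bar h-\eta)m}.
\end{equation}
Let $\Omega$ be the event on which \eqref{typ1} and \eqref{typ2} hold. It does not depend on the shift $s$.

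\emph{One shift.} Let $s\le-k$, and fix the values of $A$ to the left of the window. Then $T^0(s)+T'$ is a function of the value $z$ of $Z$. We claim that
\begin{equation}\label{kraft}
\sum_z\exp\big(T^0(s)+T'\big)\le C,
\end{equation}
where $C$ depends only on $k$, $J$ and the alphabets.

Group the blocks according to their starting point modulo $k$. By Jensen's inequality, the exponential is at most the average, over the $k$ groups, of
\[
\prod_{b\text{ in the group}}q_j(B^j_b\mid A_{b+s})\,q_j'(A_b\mid B_b^j),
\]
where $j$ is the index of the cell containing $b$. The blocks of one group are disjoint and cover all but at most $2kJ$ sites of the window. Fix the symbols at the uncovered sites.

Consider the rightmost block $b$. For every block $b'$ of the group, $b'+s$ lies strictly to the left of $b$, because $s\le-k$. So $A_b$ appears only in the factor $q_j'(A_b\mid B_b^j)$, and summing over $A_b$ removes that factor. Summing over $B_b^j$ then removes $q_j(B_b^j\mid A_{b+s})$. Continuing from right to left, we find that the product sums to one. The uncovered sites contribute a bounded factor, which proves \eqref{kraft}.

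On $\Omega$, the inequality $T^0(s)\ge T^0(0)-\eta m$ implies $T^0(s)+T'\ge-(\bar h-\iota+2\eta)m$. By \eqref{kraft}, at most $Ce^{(\bar h-\iota+2\eta)m}$ values of $z$ satisfy the latter inequality. By \eqref{typ2}, those that occur on $\Omega$ have conditional probability at most $e^{-(\bar h-\eta)m}$ each. Hence
\begin{equation}\label{oneshift}
\PP\big[\Omega,\ T^0(s)\ge T^0(0)-\eta m\big]\le Ce^{-(\iota-3\eta)m}.
\end{equation}
For $s\ge k$ the same bound holds: condition on $\mathcal G_+$ and sum from left to right.

\emph{All shifts.} By \eqref{oneshift} and Markov's inequality, w.h.p.
\begin{equation}\label{allshifts}
\#\big\{s:\ k\le|s|\le N,\ T^0(s)\ge T^0(0)-\eta m\big\}\le(N+1)e^{-(\iota-\epsilon)m}.
\end{equation}

\emph{Uniformity in the path.} For the paths and templates in the statement, $g_j(W_i)$ can differ from $B_i^j$ only when $W_i^j$ is within $\rho(1+\|X_i\|)$ of a cut point of $g_j^0$. The cut points are not atoms, so the probability of this event tends to $0$ with $\rho$. One symbol changes $T^0(s)$ by at most $\max_{j,w,x}|\log q_j(w\mid x)|$, whatever the shift.

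If $\rho$ is small enough, the ergodic theorem therefore gives w.h.p.
\[
\sup_s|T_t(s)-T^0(s)|\le\eta m/2
\]
for all these paths at once. Then $T_t(s)\ge T_t(0)$ implies $T^0(s)\ge T^0(0)-\eta m$. There are fewer than $2k$ shifts with $|s|<k$, and $N+1\ge n/d$. Thus \eqref{allshifts} gives \eqref{rankbound}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{plant}]
Put $\bar\Lambda=|\mathcal S|^{-1}\sum_l\Lambda_l\mathbf 1\{\Lambda_l\le x_n\}$. Under $Q_0$, its conditional variance given $X$ is at most $x_n/|\mathcal S|\to0$. Its conditional mean is at most one and has expectation
\[
1-|\mathcal S|^{-1}\sum_lQ_l[\Lambda_l>x_n]\longrightarrow1 .
\]
So $\bar\Lambda\to1$ in $L^1(Q_0)$. The total variation distance is at most $\E_{Q_0}(1-\bar\Lambda)^+$, which tends to zero.
\end{proof}

\end{document}
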